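# How Even Must Even Splitting Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** OSPF weights are optimized on the assumption that a router divides traffic exactly evenly among its shortest-path next hops. Real routers do so only approximately. We ask how a relative error of at most $\varepsilon\le 1/10$ in each split affects the max-utilization.

For $n$-node networks with polynomially bounded capacity ratio, we determine the accuracy needed to make the increase negligible in the worst case. It is $\varepsilon=o(n^{-1/3}\log^{-2/3}n)$ for arbitrary errors. It is $\varepsilon=o(1/\log n)$ for random errors that are independent with mean zero, or merely unbiased in a martingale sense. Each condition is sufficient for all demands and weights, however long the routes. Each is necessary even if the weights are chosen with the errors in mind. For unbiased errors, we also find the exact exponent of the worst-case loss over a wide range of parameters. Finally, when weights come from a fixed range, errors of order $(\log n/n)^{1/3}$ can cost every weight setting a polynomial factor.

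**Keywords:** traffic engineering, shortest path routing, sensitivity, hypercontractivity

## 1. Introduction

An operator who tunes the link weights of an IP backbone relies on a model to predict the resulting loads. The standard model for Open Shortest Path First (OSPF) routing is that of Fortz and Thorup [8]. They point out that routers use pseudo-random methods which split traffic only approximately evenly, and they then treat the splitting as exact. They report that this gives reasonable estimates on AT&T's network.

A route may, however, pass many routers that split, and their errors multiply. This paper determines when the simplification is safe.

### 1.1. Routing with exact splitting

Let $G=(N,A)$ be a directed network with $n$ nodes, $m$ arcs, no parallel arcs, and capacities $c_a>0$. The demand from $s$ to $t\ne s$ is $D(s,t)$, and we assume that every demand has a route. We write $D_t$ for the total demand to $t$, and $D>0$ for the sum of all demands.

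Positive arc weights determine, for each destination $t$, the acyclic set $A^t$ of arcs on shortest paths to $t$. A node with $k$ outgoing arcs in $A^t$ sends a fraction $1/k$ of its traffic for $t$ on each. It *splits* if $k\ge2$. Let $S$ be the largest number of splitting nodes for any one destination, so $S\le n$.

The resulting load on $a$ is $l_a$, and the max-utilization is $U=\max_a l_a/c_a$. Our bounds involve the range
$$R=\frac{D}{U\,c_{\min}} .$$
Since $\max_a l_a\le D\le\sum_a l_a$, we have $1\le R\le m\,c_{\max}/c_{\min}$. We call $c_{\max}/c_{\min}$ the *capacity ratio*.

### 1.2. Routing with inexact splitting

Fix $0<\varepsilon\le1/10$. We now let a node send the fraction $(1+\xi^t_a)/k$ on arc $a$. The *errors* $\xi^t_a$ lie in $[-\varepsilon,\varepsilon]$ and sum to zero over its $k$ arcs. A tilde marks quantities computed with errors, and $\tilde U/U$ is the *loss*. No load exceeds $D$, so the loss is at most $R$.

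We consider three classes of errors, each containing the next.

- **Arbitrary errors** satisfy no further condition.
- **Unbiased errors** are random. For each $t$, there is a fixed division of the nodes into rounds, with every arc of $A^t$ leading to a later round. Each error has mean zero given the errors for $t$ in earlier rounds.
- **Independent errors** have mean zero, and for each $t$ the error vectors of different nodes are independent.

An unbiased error may thus depend on what happened upstream, and errors within a round may be correlated. Nothing is assumed about the dependence between destinations.

### 1.3. Our results

We address the following question: *How accurately must routers split for the computed max-utilization to be trustworthy?*

Multiplying errors along a path bounds the loss by $(1+\varepsilon)^S$, which in general calls for $\varepsilon=o(1/n)$. We show that errors accumulate far more slowly. The following bounds hold for all networks, demands and weights. The last two hold with probability at least $1-\delta$, where $0<\delta<1$ and $M=\ln(m/\delta)$.

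| Errors | Upper bound on $\ln(\tilde U/U)$ |
|---|---|
| arbitrary | $2\varepsilon\,S^{1/3}(\ln R)^{2/3}$ |
| unbiased | $2\varepsilon\,M^{1/2}(\ln R)^{1/2}$ |
| independent | $12\varepsilon\,M^{1/3}(\ln R)^{2/3}$ |

The first bound is tight up to a constant factor when the order of $S$ lies between $\ln R$ and $\varepsilon^{-3}\ln R$. So is the third, with $\ln m$ in place of $S$.

A refinement of the second bound has the exact exponent when $\varepsilon$ is fixed and $R=m^{\rho+o(1)}$ with $\varepsilon^2<\rho<\varepsilon^{-2}$. For $\rho=1$, the worst-case loss is $m^{2\varepsilon/(1+\varepsilon)+o(1)}$.

One might hope to escape the lower bounds by choosing better weights. If the weights lie in a fixed range $\{1,\dots,W\}$ with $W\ge3$, we can add demands so that every weight setting suffers. This covers both the protocol's limit $W=65535$ and the value $W=20$ used in [8]. With unrestricted weights, we prove weaker lower bounds that still establish the two accuracy thresholds in the abstract.

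### 1.4. Technical contributions

For unbiased errors, we weight the traffic at each node by a power of its chance of using a given arc. Bonami's two-point inequality [1] makes a power of the weighted total a supermartingale. The length of the routes never enters.

For the other two classes, the main tool is Lemma 9, which bounds the sum of the $3/2$-th powers of the influences of the nodes on one load. The bound is relative to that load, so it remains useful on thin arcs. Hölder's inequality then handles arbitrary errors, and the entropy method handles independent ones.

### 1.5. Related work

The gap and hardness results for weight setting in [5, 8] assume exact splitting. The accuracy of a single hash-based split is studied in [4], and its trade-off with table size in [13]. We know of no earlier analysis of how such errors accumulate in a general network. For general $n$-state Markov chains, O'Cinneide [9] bounds the relative effect of relative perturbations by about $2n\varepsilon$, the same order as the path-by-path bound.

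The exponent $1/3$ has appeared before. In the coin problem, a branching program must detect a common bias in $n$ coin flips. Braverman, Garg and Zamir [3] showed that the required width passes from logarithmic to polynomial around bias $n^{-1/3}$. Adaptive biases in programs of small width are treated in [6].

Closest in technique is the maximum overhang theorem of Paterson, Peres, Thorup, Winkler and Zwick [11], which plays a second moment against the mean distance between two independent samples. Lemma 9 adapts their idea to logarithms of hitting probabilities under a conditioned walk. Our first construction resembles the brick walls of Paterson and Zwick [12]. Our second uses the standard extremal example for hypercontractivity, the Hamming ball [10].

What we add is the tight relative error for small loads, the bounds for random errors, and lower bounds that hold against every weight setting.

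### 1.6. Contents

Section 2 constructs networks that amplify errors, and Section 3 lets the operator change the weights. Section 4 bounds the effect of unbiased errors, and Section 5 that of arbitrary and independent errors. Section 6 treats additive cost functions. Section 7 derives the accuracy thresholds, and Section 8 lists open problems.

## 2. Gap between exact and inexact splitting

Each network in this section has unit weights and a single demand of size 1. Its nodes are arranged in levels, and every arc advances one level, so all arcs are on shortest paths. Some arcs are *thin*, with capacity equal to their exact load, and the others have capacity 1. Thus $U=1$.

We first build a splitter that magnifies errors by a factor of order $k$.

**Lemma 1.** *Let $k\ge2$ be a power of two with $\varepsilon k\le1/2$. There is a leveled gadget with one input, two outputs, out-degrees at most 2, $O(k^3)$ nodes and at most $k^3$ splitting nodes, with the following property. The first output receives half the traffic under exact splitting, and the fraction $(1+\varepsilon k/4)/2$ under suitable errors.*

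**Proof:** A binary tree spreads the input over $k$ arcs, called wires. Then come $k^2$ sweeps. In sweep $\tau$, for $j=1,\dots,k-1$ in turn, a node $(\tau,j)$ receives the current wires $j$ and $j+1$ and emits their replacements. Finally, wires $1,\dots,k/2$ merge into the first output, and the others merge into the second.

Put the root at level 0, the node $(\tau,j)$ at level $\log_2k+2\tau+j$, and the two merging nodes at level $\log_2 k+2k^2+k+1$. The $2k$ initial and final wires span $O(k)$ levels, and the other wires span one or two. Subdividing the wires therefore gives a leveled gadget with $O(k^3)$ nodes and no parallel arcs.

Scale the input to $k$. With exact splitting, every wire carries 1.

To define the errors, keep the tree exact and set
$$\eta=\frac{\varepsilon}{2k^2},\qquad y_\tau(j)=j+\eta\,\tau\, j(k-j)\quad(0\le j\le k).$$
We make wires $1,\dots,j$ carry a total of $y_\tau(j)$ just after node $(\tau,j)$. This total is changed only by nodes with second coordinate $j$. So, by induction, node $(\tau,j)$ receives $y_{\tau-1}(j+1)-y_\tau(j-1)$ and must divide it into
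$$x=y_\tau(j)-y_\tau(j-1)=1+\eta\tau(k-2j+1),$$
$$x'=y_{\tau-1}(j+1)-y_\tau(j)=1+\eta\tau(k-2j-1)-\eta(j+1)(k-j-1).$$
As $\tau\le k^2$, we have
$$0\le x-x'\le \tfrac98\varepsilon,\qquad x+x'\ge2-\varepsilon k-\tfrac{\varepsilon}{8}>\tfrac98 .$$
The required errors $\pm(x-x')/(x+x')$ are therefore admissible. At the end, the first output receives $y_{k^2}(k/2)=(k/2)(1+\varepsilon k/4)$. □

**Theorem 2.** *Let $r\ge1$ and $S\ge 8r$ be integers with $\varepsilon(S/r)^{1/3}\le1/2$, and let $K=\exp(\varepsilon S^{1/3}r^{2/3}/10)$.*

*(a) There is a network with $O(S)$ nodes and arcs, at most $S$ splitting nodes and $R=2^r$, on which arbitrary errors can cause a loss of at least $K$.*

*(b) There is a network with $\ln m=\Theta(S)$ and $R=2^r$, on which independent errors can cause a loss of at least $K$ with probability at least $1-\exp(-2^S)$.*

**Proof:** (a) Let $k$ be the largest power of two not exceeding $(S/r)^{1/3}$. Take $r$ gadgets from Lemma 1, with the first output of each feeding the next. The second outputs join a collector path that runs alongside, one node per level, to the destination. The first output of the last gadget is a thin arc into the destination.

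The thin arc has exact load $2^{-r}$. The errors of Lemma 1 multiply this by
$$(1+\varepsilon k/4)^r\ge e^{\varepsilon kr/5}\ge K .$$

(b) Put $4^S$ copies of this network in series, so that the whole demand crosses each copy. Every splitting node independently uses either its error vector from (a) or the negative of it, with equal probability. A given copy reproduces (a) with probability at least $2^{-S}$. Hence the probability that none does is at most $\exp(-2^S)$. □

For unbiased errors we can be more precise. The proof of the next theorem is in Appendix A.

**Theorem 3.** *Fix $\varepsilon$ and $\rho$ with $\varepsilon^2<\rho<\varepsilon^{-2}$. There are networks with $m\to\infty$ and $R=m^{\rho+o(1)}$, and unbiased errors, such that with probability $1-o(1)$ the loss is at least*
$$K=m^{\,\rho-(\sqrt\rho-\varepsilon)^2/(1-\varepsilon^2)-o(1)} .$$

## 3. Changing the weights

In the networks above, the operator could route around the thin arcs. We now take away that option, starting with weights from a fixed range.

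**Theorem 4.** *Let $W\ge3$ be an integer, and take a network from Theorem 2 or 3, with its values $m$, $R$ and $K\ge1$. It can be extended to a network with $O(Wm)$ nodes and arcs, additional demands, and capacity ratio at most $6R^2$, such that:*

- *some weights in $\{1,\dots,W\}$ give $U=1$;*
- *for all weights in $\{1,\dots,W\}$, errors of the same class give $\tilde U\ge(1+K)/2$, with the same probability guarantee.*

**Proof:** Let $d=1/R$. For each original arc $a=(u,v)$, increase $c_a$ by $d$, and add a node $s_a$ with demand $d$ to $v$. Join $s_a$ to $u$ by a new path of $W-2$ arcs of capacity $d$. Join $s_a$ to $v$ by a direct arc of capacity $d/(3R)$.

Give the direct arcs weight $W$ and all other arcs weight 1. The demand from $s_a$ then goes through $a$, and $U=1$.

Now consider any weights in $\{1,\dots,W\}$. Suppose some direct arc is a shortest path for its demand. It then receives at least $(1-\varepsilon)d/2>d/3$, whatever the errors, so $\tilde U\ge R\ge K$.

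Otherwise, for every original arc $(u,v)$, the distance from $u$ to $v$ is less than $W-(W-2)=2$. All original arcs therefore have weight 1, and each carries its added demand. The original demand cannot reach the new nodes, so it is routed as before. Under the same errors, some thin arc has load at least $Kd+d$ and capacity $2d$. □

For example, take Theorem 2(a) with $S$ large, $r=\lceil\log_2S\rceil$ and $\varepsilon=(r/S)^{1/3}/2$. Then $K=e^{r/20}\ge S^{1/14}$. For fixed $W$, errors of order $(\log n/n)^{1/3}$ thus cost every weight setting a factor $\Omega(n^{1/14})$.

Next we allow all positive real weights.

**Theorem 5.** *In each of the following cases, there is a single-demand network with $U=1$ under unit weights.*

*(a) Given $r,S,K$ as in Theorem 2, the network has $O(S)$ nodes and capacity ratio at most $S^{1/3}2^r$. For every weight setting, some errors give $\tilde U\ge\min\{2,K\}$.*

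*(b) Given $r\ge1$, the network has $2^{r+1}$ nodes and capacity ratio at most $2^r$. For every weight setting, some independent errors give $\tilde U\ge(1+\varepsilon)^r$ with certainty.*

**Proof:** (a) Take the network of Theorem 2(a), and make every capacity equal to the exact load under unit weights. If the chosen weights put all arcs on shortest paths, use the errors from that theorem.

Otherwise, consider a node of lowest level with an outgoing arc that is not on a shortest path. With zero errors, it receives the same traffic as under unit weights. It sends all of this traffic on one of its two arcs, which gets utilization 2.

(b) Take a complete binary out-tree of depth $r$ rooted at the source, and join its leaves to the destination. Again let the capacities equal the exact loads under unit weights. Each splitting node independently favors a random one of its two arcs by $\varepsilon$. Whatever the weights, every internal node sends at least the fraction $(1+\varepsilon)/2$ to one child. Following these children leads to an arc of utilization at least $(1+\varepsilon)^r$. □

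## 4. Unbiased errors

In the upper bounds on the loss we assume $R>1$, since otherwise there is nothing to prove. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

### 4.1. One destination and one arc

Fix a destination $t$ and an arc $e$ that carries traffic for $t$. Errors do not change which arcs do so. In the acyclic graph $(N,A^t)$, replace the head of $e$ by a new node $z$.

Suppose the nodes use positive splitting fractions $P_a$. A random packet starts at $v$ with probability $\mu(v)=D(v,t)/D_t$, and follows these fractions until it reaches $t$ or $z$. Let $f(v)$ be the probability that it visits $v$. Let $h(v)$ be the probability that a packet at $v$ ends at $z$. Then
$$Z=\sum_v\mu(v)h(v)>0$$
is the share of the traffic for $t$ that uses $e$. The quantity $l_e/D$ is the average of these shares over the destinations, with weights $D_t/D$.

When $Z$ and $\tilde Z$ appear together, they refer to exact and inexact splitting. Unbiased errors give $\mathbb E\tilde Z=Z$, because $\tilde Z$ is a sum over paths and the fractions along a path belong to distinct rounds.

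**Lemma 6.** *Let the errors be unbiased, and let $p>0$ and $q\ge1$. If $p>1$, assume that $\|\tilde Z\|_p\le Z^{1/q}$ for all $t$ and $e$. Then $\|\tilde l_a/D\|_p\le(l_a/D)^{1/q}$ for every arc $a$, and with probability at least $1-\delta$,*
$$\ln(\tilde U/U)\le(1-1/q)\ln R+M/p. \tag{1}$$

**Proof:** For $p>1$, the first claim follows from Minkowski's inequality and the concavity of $x^{1/q}$. For $p\le1$, we have $\|\tilde l_a/D\|_p\le\mathbb E\,\tilde l_a/D=l_a/D\le(l_a/D)^{1/q}$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ all arcs satisfy $\tilde l_a/D\le e^{M/p}(l_a/D)^{1/q}$. Put $x_a=Uc_a/D$, so that $l_a/D\le x_a$ and $x_a\ge1/R$. Then
$$\frac{\tilde l_a}{Uc_a}\le e^{M/p}x_a^{1/q-1}\le e^{M/p}R^{1-1/q}. \qquad\square$$

### 4.2. One router

Bonami's two-point inequality [1, 10] states the following. If $\chi$ is a uniformly random sign, $p>1$ and $q=1+\varepsilon^2(p-1)$, then $\|x+\varepsilon y\chi\|_p\le\|x+y\chi\|_q$ for all real $x,y$. It extends to any number of next hops with the same $q$.

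**Lemma 7.** *Let $p>1$, $q=1+\varepsilon^2(p-1)$ and $x_1,\dots,x_k\ge0$. Let $\xi_1,\dots,\xi_k\in[-\varepsilon,\varepsilon]$ be random variables with mean zero and sum zero. Then*
$$\Big\|\frac1k\sum_i(1+\xi_i)x_i\Big\|_p\le\Big(\frac1k\sum_ix_i^q\Big)^{1/q}.$$

**Proof:** Let $\bar x$ be the mean and $\nu$ a median of the $x_i$, and put $y=\frac1k\sum_i|x_i-\nu|$. The variable on the left equals $\bar x+\frac1k\sum_i\xi_i(x_i-\nu)$. It has mean $\bar x$ and lies within $\varepsilon y$ of $\bar x$. By convexity and Bonami's inequality, its $p$-norm is at most
$$\|\bar x+\varepsilon y\chi\|_p\le\|\bar x+y\chi\|_q .$$

Now list every $x_i$ twice, in sorted order. The upper half of the list has mean $\bar x+y$, and the lower half has mean $\bar x-y$. Jensen's inequality on each half gives $\|\bar x+y\chi\|_q^q\le\frac1k\sum_ix_i^q$. □

### 4.3. The whole network

**Theorem 8.** *With unbiased errors, with probability at least $1-\delta$,*
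$$\ln(\tilde U/U)\le2\varepsilon\sqrt{M\ln R}.$$
*If $\varepsilon^2\ln R<M<\varepsilon^{-2}\ln R$, the right side may be replaced by*
$$\ln R-\frac{(\sqrt{\ln R}-\varepsilon\sqrt M)^2}{1-\varepsilon^2}. \tag{2}$$

**Proof:** Let $p>1$ and $q=1+\varepsilon^2(p-1)$. Fix $t$ and $e$, and let $h$ refer to exact splitting. Move the traffic round by round, using the inexact fractions. Let $\mu_i(v)$ be the share waiting at $v$ after round $i$, with $\mu_0=\mu$. Define
$$\Psi_i=\sum_v\mu_i(v)\,h(v)^{1/q}.$$

Condition on the errors before round $i$, which determine $\mu_{i-1}$. A node $u$ in round $i$ with $k\ge1$ outgoing arcs replaces its term $\mu_{i-1}(u)h(u)^{1/q}$ by
$$\mu_{i-1}(u)\cdot\frac1k\sum_{a=(u,v)}(1+\xi^t_a)\,h(v)^{1/q}.$$
Since $h(u)$ is the mean of the values $h(v)$, Lemma 7 bounds the conditional $p$-norm of the new term by the old term. Minkowski's inequality then bounds the conditional $p$-norm of $\Psi_i$ by $\Psi_{i-1}$, whatever the dependence within the round.

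It follows that $\|\Psi_i\|_p\le\Psi_0$ for all $i$. By concavity, $\Psi_0\le Z^{1/q}$. After the last round all traffic is at $t$ or $z$, so $\Psi_i=\tilde Z$. Hence
$$\|\tilde Z\|_p\le Z^{1/(1+\varepsilon^2(p-1))}. \tag{3}$$

Apply Lemma 6, taking $q=1$ when $p\le1$. For every $p>0$, the right side of (1) is at most $\varepsilon^2p\ln R+M/p$. The choice $p=\sqrt{M/\ln R}\,/\varepsilon$ gives the first bound.

For (2), write $x=\sqrt{\ln R}$ and $y=\sqrt M$, and take
$$p=\frac{y(1-\varepsilon^2)}{\varepsilon(x-\varepsilon y)},\qquad\text{so that}\qquad q=\frac{x(1-\varepsilon^2)}{x-\varepsilon y}.$$
The assumption on $M$ gives $1<p<\infty$. Substituting in (1) gives (2). □

With $\delta=1/\ln m$, the bound (2) matches the exponent of Theorem 3.

## 5. Arbitrary and independent errors

### 5.1. The influence of a node

Return to the setting of Section 4.1, with any positive fractions $P_a$. Define the *influence* of a node $u$ as
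$$\sigma(u)=f(u)\sum_{a=(u,v)}P_a\,|h(v)-h(u)|.$$
It vanishes unless $u$ splits.

By acyclicity, neither $f(u)$ nor the values $h(v)$ in this sum depend on the fractions at $u$. Replacing those fractions by $P'_a$ therefore changes $Z$ by exactly
$$f(u)\sum_{a=(u,v)}(P'_a-P_a)\,(h(v)-h(u)). \tag{4}$$

**Lemma 9.** *For all positive splitting fractions,*
$$\sum_u\big(\sigma(u)/Z\big)^{3/2}\le2\ln(1/Z).$$

**Proof:** Nodes with $h(u)=0$ have no influence and are omitted from the sums below. For $a=(u,v)$, put
$$y_a=\frac{h(v)}{h(u)},\qquad b(u)=\sum_{a=(u,v)}P_a|y_a-1|.$$
Note that $\sum_aP_ay_a=1$, where $a$ ranges over the arcs leaving $u$.

Condition the packet on ending at $z$. It then starts at $v$ with probability $\mu(v)h(v)/Z$ and follows the fractions $Q_a=P_ay_a$. It visits $u$ with probability $\pi(u)=f(u)h(u)/Z$. Thus $\sigma(u)/Z=\pi(u)b(u)$.

Let $\lambda(v)=\ln(1/h(v))$. By Jensen's inequality, the conditioned packet starts with expected $\lambda$-value at most $\ln(1/Z)$. It ends with $\lambda(z)=0$. We use these facts twice.

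*One packet.* A step from $u$ decreases $\lambda$ in expectation by $\sum_aQ_a\ln(Q_a/P_a)$. By Pinsker's inequality, this is at least $\frac12(\sum_a|Q_a-P_a|)^2=b(u)^2/2$. Hence
$$\sum_u\pi(u)\,b(u)^2\le2\ln(1/Z). \tag{5}$$

*Two packets.* Take two independent conditioned packets. Process the nodes in topological order, moving a packet when its current node is processed. We follow the smaller of the two $\lambda$-values.

Suppose only one packet is at the processed node. The minimum does not increase in expectation, because it is a concave nondecreasing function of that packet's $\lambda$-value.

With probability $\pi(u)^2$, both packets are at $u$ when it is processed. They choose arcs $a,a'$ independently from $Q$, and the minimum decreases by $\ln\max\{y_a,y_{a'}\}$. Now
$$\mathbb E\frac1{\max\{y_a,y_{a'}\}}=\sum_{a,a'}P_aP_{a'}\min\{y_a,y_{a'}\}=1-\frac12\sum_{a,a'}P_aP_{a'}|y_a-y_{a'}|\le1-\frac{b(u)}2 .$$
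The last step is Jensen's inequality in $a'$. By Jensen's inequality again, the expected decrease is at least $-\ln(1-b(u)/2)\ge b(u)/2$. Hence
$$\sum_u\pi(u)^2\,b(u)\le2\ln(1/Z). \tag{6}$$

Finally, $(\pi b)^{3/2}=(\pi b^2)^{1/2}(\pi^2b)^{1/2}$. The lemma follows from (5), (6) and the Cauchy–Schwarz inequality. □

### 5.2. Arbitrary errors

**Theorem 10.** *Arbitrary errors satisfy $\ln(\tilde U/U)\le2\varepsilon S^{1/3}(\ln R)^{2/3}$.*

**Proof:** Introduce the errors gradually, using the fractions $P_a=(1+\theta\xi^t_a)/k$ for $0\le\theta\le1$. Then $|dP_a/d\theta|\le\frac{10}9\varepsilon P_a$. By (4), Hölder's inequality and Lemma 9,
$$\Big|\frac{dZ}{d\theta}\Big|\le\frac{10}9\varepsilon\sum_u\sigma(u)\le\frac{10}9\varepsilon S^{1/3}Z\Big(2\ln\frac1Z\Big)^{2/3}.$$
The function $x(\ln(1/x))^{2/3}$ is concave on $[0,1]$, and $\frac{10}92^{2/3}<2$. Averaging over the destinations gives, for every loaded arc,
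$$\Big|\frac{dl_a(\theta)}{d\theta}\Big|\le2\varepsilon S^{1/3}\,l_a(\theta)\Big(\ln\frac D{l_a(\theta)}\Big)^{2/3}. \tag{7}$$

Initially $l_a(0)\le Uc_a$. Whenever $l_a(\theta)\ge Uc_a$, we have $D/l_a(\theta)\le R$, so $\ln l_a(\theta)$ grows at rate at most $2\varepsilon S^{1/3}(\ln R)^{2/3}$. The bound follows at $\theta=1$. □

### 5.3. Independent errors

For independent errors, the number $S$ in Theorem 10 can be replaced by $O(M)$. We use the modified logarithmic Sobolev inequality [2, Theorem 6.6]. Let $Y$ be a bounded function of independent variables indexed by $u$, and let $Y_u$ be a bounded function of all but the $u$-th. Then, for $p>0$,
$$p\,\mathbb E[Ye^{pY}]-\mathbb E[e^{pY}]\ln\mathbb E[e^{pY}]\le\sum_u\mathbb E\big[e^{pY}\psi(p(Y-Y_u))\big], \tag{8}$$
where $\psi(x)=e^{-x}+x-1$.

**Theorem 11.** *With independent errors, with probability at least $1-\delta$,*
$$\ln(\tilde U/U)\le12\varepsilon M^{1/3}(\ln R)^{2/3}.$$

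**Proof:** Put $\kappa=8\varepsilon^{3/2}$. We claim that for all $t$, $e$ and $p>1$,
$$\|\tilde Z\|_p\le Z^{1/q},\qquad q=(1+\kappa\sqrt p)^2. \tag{9}$$
This is trivial if $Z=1$, so assume $Z<1$.

Let $Z_u$ be the minimum of $\tilde Z$ over the admissible error vectors at $u$, with all other errors fixed. Set $Y=\ln\tilde Z$ and $Y_u=\ln Z_u$, and evaluate the influences at the inexact fractions.

A change of errors at $u$ moves $P_a$ by at most $\frac{20}9\varepsilon P_a$, and leaves it at least $\frac9{11}P_a$. Therefore $\tilde Z-Z_u\le\frac{20}9\varepsilon\sigma(u)$ by (4), and $Z_u\ge\frac9{11}\tilde Z$. It follows that
$$0\le Y-Y_u\le\frac{\tilde Z-Z_u}{Z_u}\le\frac{3\varepsilon\,\sigma(u)}{\tilde Z}.$$
For $x\ge0$ we have $\psi(x)\le\min\{x,x^2/2\}\le x^{3/2}/\sqrt2$. Lemma 9 now gives
$$\sum_u\psi(p(Y-Y_u))\le\sqrt2\,(3\varepsilon p)^{3/2}(-Y)\le\kappa p^{3/2}(-Y).$$

Let $g(p)=-\ln\mathbb E\tilde Z^p$, which is positive. Dividing (8) by $\mathbb E\tilde Z^p$ yields $g-pg'\le\kappa p^{3/2}g'$. Equivalently,
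$$\frac{g'(p)}{g(p)}\ge\frac1{p(1+\kappa\sqrt p)}=\frac d{dp}\ln\frac p{(1+\kappa\sqrt p)^2}.$$
We have $g(1)=\ln(1/Z)$. Integrating from 1 to $p$ gives $g(p)\ge(p/q)\ln(1/Z)$, which is (9).

Since $1-1/q\le2\kappa\sqrt p$, the right side of (1) is at most $2\kappa\sqrt p\,\ln R+M/p$ for every $p>0$. At $p=(M/(\kappa\ln R))^{2/3}$, this equals $3\kappa^{2/3}M^{1/3}(\ln R)^{2/3}$, and $3\kappa^{2/3}=12\varepsilon$. □

## 6. Additive cost functions

Fortz and Thorup minimize $\Phi=\sum_a\Phi_a(l_a)$, where $\Phi_a(0)=0$ and the slopes of $\Phi_a$ range from 1 to 5000. For such costs, no assumption on the capacities is needed.

**Corollary 12.** *Suppose each $\Phi_a$ is convex, with $\Phi_a(0)=0$ and slopes in $[\alpha,\beta]$, where $\alpha>0$. Arbitrary errors satisfy*
$$|\ln(\tilde\Phi/\Phi)|\le2(\beta/\alpha)\,\varepsilon S^{1/3}(\ln m)^{2/3},$$
*and unbiased errors satisfy*
$$\mathbb E|\tilde\Phi-\Phi|\le3(\beta/\alpha)\,\varepsilon\sqrt{\ln m}\;\Phi .$$

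**Proof:** For each loaded arc put $L_a=\ln(D/l_a)$. Since $\sum_al_a\ge D$, Jensen's inequality shows that the load-weighted mean of $L_a$ is at most $\ln m$. Hence, for any splitting fractions and $0<\gamma\le1$,
$$\sum_al_aL_a^\gamma\le(\ln m)^\gamma\sum_al_a\le(\ln m)^\gamma\,\Phi/\alpha. \tag{10}$$
For the first claim, combine (7) with (10) for $\gamma=2/3$ to bound $|d\ln\Phi/d\theta|$, and integrate over $\theta$.

For the second, (3) and Lemma 6 with $p=2$ give $\mathbb E\,\tilde l_a^2\le l_a^2e^{2\varepsilon^2L_a}$. Since $\mathbb E\,\tilde l_a=l_a$,
$$\mathbb E|\tilde l_a-l_a|\le l_a\min\big\{2,(e^{2\varepsilon^2L_a}-1)^{1/2}\big\}\le3\varepsilon\, l_a\sqrt{L_a}.$$
In the last step we use $e^x-1\le2x$ if $x=2\varepsilon^2L_a\le1$, and the bound 2 otherwise. Multiply by $\beta$, sum over the arcs, and apply (10) with $\gamma=1/2$. □

## 7. Discussion

We can now answer the question in the title.

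**Corollary 13.** *Fix $C\ge2$, and consider $n$-node networks with capacity ratio at most $n^C$, with $\varepsilon=\varepsilon(n)$.*

*(a) The guarantee $\tilde U\le(1+o(1))U$ holds for all such networks, demands, weights and arbitrary errors if and only if $\varepsilon=o(n^{-1/3}\log^{-2/3}n)$.*

*(b) For unbiased errors, and also for independent errors, the guarantee holds with probability $1-o(1)$ if and only if $\varepsilon=o(1/\log n)$.*

*Both conditions remain necessary if we only ask for some weight setting whose $\tilde U$ is within a factor $1+o(1)$ of the best $U$.*

**Proof:** With $\delta=1/n$, both $M$ and $\ln R$ are $O(\log n)$. Sufficiency therefore follows from Theorems 10 and 8.

For necessity, use Theorem 5. In (a), take $S$ to be a small constant times $n$ and $r=\lceil\log_2S\rceil$, and use errors of size $\min\{\varepsilon,(r/S)^{1/3}/2\}$. In (b), take $r=\lfloor\log_2n\rfloor-1$. Pad the networks with isolated nodes. If the condition on $\varepsilon$ fails, the resulting lower bound stays above a constant greater than 1 for infinitely many $n$. □

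The distance between the two thresholds suggests a design rule. Suppose a router divides the traffic for a destination equally among $B\ge10k$ hash buckets, and assigns the buckets as evenly as possible to its $k$ next hops. Then $\varepsilon\le k/B$. If each router chooses independently and uniformly which next hops get an extra bucket, the errors are independent.

Consider the networks of Corollary 13 with out-degree at most $\Delta$. With the random rule, $B=\omega(\Delta\log n)$ buckets make the loss negligible with high probability. With an arbitrary rule, our guarantee requires $B=\omega(\Delta n^{1/3}\log^{2/3}n)$.

Our results are asymptotic. Fortz and Thorup observed about five splits per destination on average, and with so few splits the elementary bound $(1+\varepsilon)^S$ is adequate. Our model also excludes a single unsplittable flow that dominates a router's traffic, since the relative error is then not small.

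## 8. Conclusion and future work

For polynomially bounded capacity ratio, we have determined how accurately routers must split for the exact model to be safe. The worst-case effect of arbitrary errors grows essentially with the cube root of the network size. That of unbiased errors grows only with its logarithm.

Two questions remain open. First, we do not know the best constants in Theorems 10 and 11. Second, our polynomial loss from polynomially small errors holds for every weight setting only when the weights come from a fixed range. With unrestricted weights, Theorem 5(a) gives a factor of at most 2. It would be interesting to know whether large weights always let the operator avoid a polynomial loss from such errors.

## Appendix A: Sharpness for unbiased errors

We use the following consequence of Feller's moderate deviation theorem [7]. Let $X_1,\dots,X_T$ be independent, with $|X_i|\le1$ and a common fixed variance $v>0$. If $u\to\infty$ and $u=o(\sqrt T)$, then, uniformly over such variables,
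$$\Pr\Big[\sum_i(X_i-\mathbb EX_i)\ge u\sqrt{vT}\Big]=e^{-(1+o(1))u^2/2}. \tag{11}$$

**Proof of Theorem 3:** Let $y\to\infty$ and $T=\lceil y^4\rceil$. A *board* has nodes $(i,j)$ with $0\le i\le T$, $|j|\le i$ and $j\equiv i\pmod 2$. For $i<T$ there are arcs from $(i,j)$ to $(i+1,j\pm1)$. Traffic enters at $(0,0)$.

The nodes $(T,j)$ with $j\ge y\sqrt{\rho T}$ feed a common node, which has a thin arc to the exit of the board. The other nodes of the last row feed a second node, which has an ordinary arc to the exit. By (11), the exact load on the thin arc is $e^{-(1+o(1))\rho y^2/2}$.

Draw independent uniform signs $\chi_0,\dots,\chi_{T-1}$. Every node $(i,j)$ with $i<T$ sends the fraction $(1+\varepsilon\chi_i)/2$ to $(i+1,j+1)$. These errors are unbiased, with the levels as rounds. Call the board *tilted* if $\sum_i\chi_i\ge y\sqrt T$. By (11), this has probability $P=e^{-(1+o(1))y^2/2}$.

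Given the signs, a packet takes independent $\pm1$ steps of variance $1-\varepsilon^2$. On a tilted board, the means of the steps sum to at least $\varepsilon y\sqrt T$. Since $\sqrt\rho>\varepsilon$, (11) shows that the thin arc then has load at least
$$\exp\Big(-(1+o(1))\,\frac{(\sqrt\rho-\varepsilon)^2}{1-\varepsilon^2}\cdot\frac{y^2}2\Big).$$

Put $\lceil y/P\rceil$ boards in series, with independent signs. With probability at least $1-e^{-y}$, one of them is tilted. Each board has $O(y^8)$ arcs, so $\ln m=(1+o(1))y^2/2$ and $R=m^{\rho+o(1)}$. Dividing the load on the tilted board's thin arc by its exact load gives the stated loss. □
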